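# The Secure Storage Capacity of a DNA Wiretap Channel Model with Noisy, Degraded Reads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vippathalla and Kashyap found the secure storage capacity of a DNA wiretap channel with error-free reads, and left the effect of substitution errors open. We let every read pass through a discrete memoryless channel, and let the number of reads of a molecule have any distribution of finite mean. Our main result is a single-letter formula for the secure storage capacity, with or without a shared key, when the eavesdropper (Eve) is weaker than the authorized reader (Bob). This holds, for instance, if her read channel is a degraded version of his and her read counts are stochastically smaller. The formula needs no low-noise assumption, and it comes with semantic security and a strong converse. When each party reads each molecule at most once, we also find the capacity without a key for all erasure probabilities, provided that one of the two read channels is a degraded version of the other. In contrast to the noise-free model, index-based schemes can be strictly suboptimal, and shuffling can increase the secure storage capacity.

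## I. Introduction

A DNA-based storage system writes data onto many short molecules and keeps them in a pool, in no particular order. To retrieve the data, one amplifies the pool and sequences a random sample of it. Some molecules are then missed, others are read several times, and the reads contain errors.

Suppose that Alice stores data meant only for Bob. Following Clelland et al. [1], she can hide her molecules among background DNA and tell Bob which primers amplify them. An eavesdropper, Eve, who lacks the primers obtains fewer useful reads. Vippathalla and Kashyap [2] proposed turning this advantage into information-theoretic security by wiretap coding [3]. They considered $M$ binary molecules of length $L\sim\beta\log M$, with $\beta>1$, which are read without errors. If Bob misses a molecule with probability $p_0$ and Eve with probability $q_0\ge p_0$, the secure storage capacity is $(1-1/\beta)(q_0-p_0)$. It is achieved by writing an index on every molecule. They named substitution errors as the next problem to study, and that is the subject of this paper.

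### A. Our strategy: Using shuffling to boost security

Error-free copies of a molecule are easy to recognize. Noisy copies need not be, because a read may resemble reads of many other molecules. Roughly speaking, a reader who can group the reads by molecule loses $\log M$ bits *per molecule* to shuffling. A reader who cannot group them loses $\log M$ bits *per read*.

Grouping is easier with more reads, and harder when the molecules resemble one another. Alice may therefore gain by lowering the entropy of her molecules until Eve can no longer group her reads. An index that can be decoded from a single read gives this advantage away.

### B. Main contribution

We assume throughout that the numbers of reads have finite means and that the reads are corrupted independently by discrete memoryless channels (DMCs).

- If Eve is weaker than Bob in the sense of Definition 1, we determine the secure storage capacity for every $\beta$ and every shared-key rate (Theorems 2 and 4). We also prove semantic security and a strong converse. For error-free reads, our hypothesis is exactly the condition $q_0\ge p_0$ of [2].
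- If each party reads each molecule at most once, and one read channel is a degraded version of the other, we determine the capacity without a key for all $p_0$ and $q_0$ (Theorem 3). This settles the wiretap version of the noisy model of [4], namely Bernoulli sampling with binary symmetric channels (BSCs), for all parameter values.
- Suppose that both parties use the same noisy BSC, of capacity greater than $1/\beta$, and that their Poisson coverages grow with Eve's a fixed fraction of Bob's. Then the capacity tends to an explicit positive limit, while the best index-based rate tends to zero (Corollary 1 and Remark 2).

### C. Related work

Shomorony and Heckel [4] introduced the noisy shuffling-sampling channel and found its capacity for Bernoulli sampling and a BSC in a low-noise regime. Liu and Raviv [5] removed the restriction on the noise for a BSC when every molecule is read exactly once. Multiple reads were studied by Lenz et al. [6] and by Weinberger and Merhav [7], and synthesis errors by Goyal et al. [8]. These three works obtain matching bounds under restrictions on the parameters. None of [4]–[8] has an eavesdropper. Remark 1 compares our formula with theirs when Eve is absent.

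To our knowledge, [2] is the only earlier determination of a secure storage capacity for such channels. A converse for secrecy must bound Bob's information from above and Eve's from below *for the same code*, so capacity results for a single reader do not suffice. We take from [2] the idea of coupling the two channels. We then reduce an arbitrary code to pools of independent molecules, using the conditioning argument known from correlation rounding [9] and finite de Finetti theorems [10]. Other borrowed tools are credited where they are used.

### D. Notation

Logarithms are to base 2, $[n]=\{1,\dots,n\}$, $[x]^+=\max\{x,0\}$, and $h$ is the binary entropy function. Single letters are written $\mathsf X$, molecules $X$, and pools $\mathbf X$. For discrete random variables, set
$$\imath(A)=-\log P_A(A),\qquad \imath(A;B)=\log\frac{P_{B|A}(B|A)}{P_B(B)}.$$
For a DMC $V$, the channel $V^{(k)}$ produces $k$ conditionally independent outputs of $V$ from one input. We write $V'\preceq V$ if $V'$ is a degraded version of $V$, that is, $V$ followed by some channel. Constants in $O(\cdot)$ may depend on the model.

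### E. Organization

Section II defines the model and states the results without a key. Section III adds a shared key. Section IV contains the proofs, and Section V discusses open problems. Auxiliary results are proved in Appendices A–D.

## II. A Noisy DNA Storage Wiretap Channel Model

Let $\Sigma$ be a finite alphabet with at least two letters. Let $L/\log M\to\beta\in(0,\infty)$ as $M\to\infty$, and put $b:=1/\beta$. A message $W$ is uniform on a set $\mathcal W$ of size $2^{\lceil MLR\rceil}$. Alice maps it, possibly at random, to a pool $\mathbf X=(X_1,\dots,X_M)$ with $X_i\in\Sigma^L$.

Bob reads the $i$th molecule $D_i$ times, where the $D_i$ are i.i.d. with law $P=(p_0,p_1,\dots)$. Every letter of every read passes independently through a DMC $V_{\rm m}$ with a finite output alphabet. Bob observes the multiset $\mathbf Y$ of his reads. Independently, Eve obtains a multiset $\mathbf Z$ in the same way, with sampling distribution $Q=(q_0,q_1,\dots)$ and DMC $V_{\rm w}$. **Both $P$ and $Q$ are fixed and have finite means.**

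A rate $R$ is achievable if there are encoders and decoders such that Bob's estimate $\widehat W$ satisfies $\mathbb P\{\widehat W\ne W\}\to0$, and $I(W;\mathbf Z)\to0$. The *secure storage capacity* $C_s$ is the supremum of the achievable rates. The noise-free case is known.

**Theorem 1** ([2, Theorem 2])**.** *If $\Sigma=\{0,1\}$, $\beta>1$, both read channels are noiseless, and $q_0\ge p_0$, then $C_s=(1-b)(q_0-p_0)$.*

Theorem 1 does not require finite means. We extend its condition $q_0\ge p_0$ as follows.

**Definition 1.** Eve is *weaker* than Bob if there is $\kappa\in\{1,2,\dots,\infty\}$ such that

1. $V_{\rm w}^{(k)}\preceq V_{\rm m}$ for every positive integer $k\le\kappa$, and
2. $D\sim P$ and $E\sim Q$ can be coupled so that $E\le\kappa D$, where $\infty\cdot0=0$.

For $\kappa=1$, this says that $V_{\rm w}\preceq V_{\rm m}$ and that $Q$ is stochastically smaller than $P$. An example is a common sequencer with a smaller Poisson coverage for Eve. If $V_{\rm m}$ is noiseless, we may take $\kappa=\infty$, and the condition is just $q_0\ge p_0$.

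Let $\pi$ be a joint law of $(\mathsf U,\mathsf X)$, where $\mathsf U$ takes finitely many values and $\mathsf X\in\Sigma$. Let $I_d(\pi,V)=I(\mathsf X;\mathsf Y_1,\dots,\mathsf Y_d\mid\mathsf U)$, where $(\mathsf Y_1,\dots,\mathsf Y_d)$ is the output of $V^{(d)}$ on input $\mathsf X$. Define
$$f_d(\pi,V)=\Big[\min\big\{I_d(\pi,V)-b,\ \ d\,\big(I_1(\pi,V)-b\big)\big\}\Big]^+,\tag{1}$$
so that $f_0=0$, and
$$F_{\rm m}(\pi)=\sum_{d\ge0}p_d\,f_d(\pi,V_{\rm m}),\qquad F_{\rm w}(\pi)=\sum_{d\ge0}q_d\,f_d(\pi,V_{\rm w}).\tag{2}$$
The two terms in (1) correspond to the two losses described in Section I-A. Our main result is the following.

**Theorem 2.** *If Eve is weaker than Bob, then*
$$C_s=\max_\pi\,\big[F_{\rm m}(\pi)-F_{\rm w}(\pi)\big].\tag{3}$$
*It suffices to let $\mathsf U$ take at most eight values.*

*Proof.* See Section IV and Appendix C. ∎

For a noiseless channel, $f_d=[H(\mathsf X|\mathsf U)-b]^+$ for all $d\ge1$. Thus (3) reduces to the formula of Theorem 1.

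With single reads, the sampling distributions need not be ordered.

**Theorem 3.** *Let $P$ and $Q$ be supported on $\{0,1\}$, and suppose that $V_{\rm w}\preceq V_{\rm m}$ or $V_{\rm m}\preceq V_{\rm w}$. For an input $\mathsf X$ with outputs $\mathsf Y$ and $\mathsf Z$ under $V_{\rm m}$ and $V_{\rm w}$, put $s_{\rm m}=[I(\mathsf X;\mathsf Y)-b]^+$ and $s_{\rm w}=[I(\mathsf X;\mathsf Z)-b]^+$. Then, for all $p_0$ and $q_0$,*
$$C_s=\max_{P_{\mathsf X}}\Big\{(1-p_0)[s_{\rm m}-s_{\rm w}]^++[q_0-p_0]^+\min\{s_{\rm m},s_{\rm w}\}\Big\}.\tag{4}$$
*For any two BSCs, the uniform input attains the maximum.*

*Proof.* See Section IV-D. ∎

With multiple reads, the uniform input need not be optimal even for symmetric channels.

**Example 1.** Let $\beta=2$, and let both read channels be binary erasure channels with erasure probability $0.1$. Bob reads every molecule three times and Eve twice. Then $I_d=(1-10^{-d})H$, where $H=H(\mathsf X|\mathsf U)\in[0,1]$. The piecewise linear function $f_3-f_2$ is largest at $H=1/1.701$, and $C_s=11/378\approx0.029$. Uniformly random molecules ($H=1$) give only $0.009$.

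The effect is strongest at high coverage.

**Corollary 1.** *Let $V_{\rm m}=V_{\rm w}=V$ have distinct rows and Shannon capacity greater than $b$. Let $P$ and $Q$ be Poisson with means $\alpha$ and $\rho\alpha$, where $0<\rho<1$. Then*
$$\lim_{\alpha\to\infty}C_s=(1-\rho)\max\big\{H(\mathsf X|\mathsf Y,\mathsf U):\ I(\mathsf X;\mathsf Y|\mathsf U)=b\big\}.\tag{5}$$
*The limit is positive if some output of $V$ can arise from two different inputs. For a BSC with crossover probability $\delta<1/2$, it equals $(1-\rho)(h(a)-b)$, where $a\in(0,1/2)$ solves $h(a+\delta-2a\delta)-h(\delta)=b$.*

*Proof.* See Appendix D. ∎

For $\beta=2$ and $\delta=0.05$, the limit is about $0.23(1-\rho)$, although Eve's expected number of reads of each molecule grows without bound.

**Remark 1.** Taking $q_0=1$ and $V_{\rm w}=V_{\rm m}$ shows that Bob's storage capacity is $C_{\rm m}:=\max_\pi F_{\rm m}(\pi)$. For one read through a BSC, this is the result of [5]. Keeping only the term $I_d-b$ in (1) gives the expression of [6], [7].

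In general, $C_{\rm m}$ can be smaller than that expression. It is zero at every coverage when the Shannon capacity of $V_{\rm m}$ is at most $b$. This disagrees with Theorem 5 of the arXiv version of [7], which states achievability without restrictions on the noise. (The multinomial sampling used there can be simulated from Poisson sampling of slightly larger mean.) For a BSC, the vanishing of the capacity also follows from [5, Proposition 1], applied to the list of sampled molecules. Our proofs use neither [5] nor [7].

## III. A Noisy DNA Storage Wiretap Channel Model with a Shared Key

Now let Alice and Bob share a key $K$ that is uniform on $2^{\lfloor MLR_K\rfloor}$ values and independent of $W$. The encoder and decoder may both use $K$. The requirements are unchanged, and we denote the capacity by $C_s(R_K)$.

Let $\mathcal S$ be the convex hull of the pairs $(F_{\rm m}(\pi),F_{\rm w}(\pi))$. It is compact by Appendix C.

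**Theorem 4.** *If Eve is weaker than Bob, then for every $R_K\ge0$,*
$$C_s(R_K)=\max_{(x,y)\in\mathcal S}\ \min\{x-y+R_K,\ x\}.\tag{6}$$
*Moreover:*

*(a) (Semantic security.) At every smaller rate, there are codes for which $\max_w\mathbb P\{\widehat W\ne w\mid W=w\}\to0$ and $\max_{P_W}I(W;\mathbf Z)\to0$.*

*(b) (Strong converse.) At every larger rate, every sequence of codes satisfies*
$$\liminf_{M\to\infty}\Big(\mathbb P\{\widehat W\ne W\}+d_{\rm TV}(P_{W\mathbf Z},P_WP_{\mathbf Z})\Big)\ge1.$$

*Proof.* See Section IV. ∎

The convex hull allows Alice to generate different parts of the pool from different laws. She can thus trade Bob's total rate against his advantage over Eve, according to how much key she has.

## IV. Proofs of Theorems 2, 3 and 4

Formula (3) is the case $R_K=0$ of (6), since $y\ge0$ on $\mathcal S$. We therefore prove Theorem 4 first and Theorem 3 afterwards.

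### A. Auxiliary results

**Lemma 1.** *Let $\mathbf A$ be a random multiset with $N$ elements.*

*(a) If $\mathbf A^+$ is obtained by giving each element one of $t$ tags, then $H(\mathbf A^+|\mathbf A)\le\mathbb E[N]\log t$.*

*(b) If $\mathbf A'$ is obtained by deleting some elements and inserting $N'$ strings of length $L$ over a fixed alphabet, then $H(\mathbf A'|\mathbf A)\le1+\mathbb E[N]+O(L)\,\mathbb E[N']$.*

*Proof.* Sort $\mathbf A$. For (a), list the tags. For (b), mark the deletions with one bit per element, write $N'$ in unary, and list the new strings. ∎

There are $O(M)$ reads on average, so a tag set of size polynomial in $L$ costs only $O(M\log L)=o(ML)$ bits.

We use two known inequalities.

- *Marton's inequality* [11]. Let $\nu$ and $\nu'$ be laws on a product of $n$ countable sets, with $\nu'$ a product law. They have a coupling in which the expected number of differing coordinates is at most $\sqrt{nD_{\rm KL}(\nu\|\nu')}$.
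- *The soft-covering bound* [12], [13]. If $A_1,\dots,A_\Lambda$ are i.i.d. with law $P_A$, then
$$\mathbb E\,D_{\rm KL}\Big(\frac1\Lambda\sum_{j}P_{B|A=A_j}\,\Big\|\,P_B\Big)\le\mathbb E\log\Big(1+\frac{2^{\imath(A;B)}}{\Lambda}\Big).\tag{7}$$

For a law $\mu$ on $\Sigma^L$, let $I_d(\mu,V)=\frac1LI(X;Y_1,\dots,Y_d)$, where the $Y_k$ are reads of $X\sim\mu$ through $V$. Define $f_d(\mu,V)$, $F_{\rm m}(\mu)$ and $F_{\rm w}(\mu)$ as in (1) and (2). For a set $c\subseteq\Sigma^L$, let $\mu_c$ be $\mu$ conditioned on $c$.

The next result estimates the information in an i.i.d. pool from both sides, uniformly in $\mu$.

**Proposition 1.** *Fix $\epsilon>0$, and let $(\log n)/L\to b$. There is a constant $k$ such that the following holds for all large $M$. The support of any law $\mu$ on $\Sigma^L$ can be partitioned into at most $L^k$ classes $c$ so that, for a pool $\mathbf X\sim\mu^{\otimes n}$,*
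$$\Big|\frac{I(\mathbf X;\mathbf Y)}{nL}-\sum_c\mu(c)F_{\rm m}(\mu_c)\Big|\le\epsilon,\qquad\Big|\frac{I(\mathbf X;\mathbf Z)}{nL}-\sum_c\mu(c)F_{\rm w}(\mu_c)\Big|\le\epsilon.\tag{8}$$
*If $\mu$ is a product law, one class suffices.*

*Proof.* See Appendix A. ∎

**Proposition 2.** *Let Eve be weaker than Bob. For every law $\mu$ on $\Sigma^L$ there is a $\pi$ with*
$$F_{\rm m}(\mu)\le F_{\rm m}(\pi),\qquad F_{\rm m}(\mu)-F_{\rm w}(\mu)\le F_{\rm m}(\pi)-F_{\rm w}(\pi).$$

*Proof.* See Appendix B. ∎

### B. Achievability part

This part does not require Eve to be weaker. Split the pool into $\omega:=L^3$ blocks whose sizes $n_g$ differ by at most one. Let $\mathbf X_g$ be the $g$th block, and let $\mathbf Y_g$ and $\mathbf Z_g$ be the multisets of its reads. Then $\mathbf Y^+=(\mathbf Y_g)_g$ and $\mathbf Z^+=(\mathbf Z_g)_g$ are the observations with every read tagged by its block. We will give Eve her tags and let Bob search over his.

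**Lemma 2.** *Let $(A_g,\mathbf X_g)$, $g\in[\omega]$, be independent pairs, with each $A_g$ taking finitely many values. Suppose that every possible value of $\mathbf X_g$ has probability at least $2^{-\theta n_gL}$, for a constant $\theta$, and that*
$$\sum_gI(A_g;\mathbf Y_g)\ge ML(x-o(1)),\qquad\sum_gI(A_g;\mathbf Z_g)\le ML(y+o(1)).$$
*Then every rate $R<\min\{x-y+R_K,x\}$ is achievable in the sense of Theorem 4(a).*

*Proof.* Put $A=(A_g)_g$. We have $\imath(A_g;\mathbf Y_g)\le\theta n_gL$, because
$$P(\mathbf y_g|a_g)\le\max_{\mathbf x_g}P(\mathbf y_g|\mathbf x_g)\le2^{\theta n_gL}P(\mathbf y_g),$$
where the maximum is over the possible values of $\mathbf X_g$. Also, $\mathbb P\{\imath(A_g;\mathbf Y_g)<-t\}\le2^{-t}$. So this information density has variance $O((ML/\omega)^2)$, and its positive part has mean at most $I(A_g;\mathbf Y_g)+2$. The same holds for Eve.

Apply Chebyshev's inequality for Bob, and Hoeffding's inequality to the positive parts for Eve. For each $\gamma>0$, we get
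$$\mathbb P\{\imath(A;\mathbf Y^+)<ML(x-\gamma)\}\to0,\qquad\mathbb P\{\imath(A;\mathbf Z^+)>ML(y+\gamma)\}\le2^{-\Omega(L^3)}.\tag{9}$$

Choose $\tilde R\ge0$ and $\gamma>0$ with $R+\tilde R<x-2\gamma$ and $R_K+\tilde R>y+2\gamma$. We use a random wiretap code in which the key supplies part of the randomization, as in [2].

- *Codebook generation:* Draw independent copies $a(w,k,j)$ of $A$, for $2|\mathcal W|$ messages $w$, all keys $k$, and $j\in[2^{\lceil ML\tilde R\rceil}]$.
- *Encoding:* Given $w$ and $k$, Alice picks $j$ uniformly and draws the pool from $P_{\mathbf X|A=a(w,k,j)}$.
- *Decoding:* Bob gives up if he has more than $M\log L$ reads. Otherwise he looks for a unique $w$ such that $\imath(a(w,k,j);\mathbf y^+)\ge ML(x-\gamma)$ for some $j$ and some tagging $\mathbf y^+$ of his reads with $P_{\mathbf Y^+}(\mathbf y^+)>0$.

By Markov's inequality, Bob gives up with probability $o(1)$. By (9), the true message passes his test with probability $1-o(1)$. There are at most $\omega^{M\log L}=2^{o(ML)}$ taggings. For each of them, an independent codeword passes with probability at most $2^{-ML(x-\gamma)}$. By the union bound, the expected error probability tends to zero.

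For a fixed message, the codeword is uniform among $\Lambda\ge2^{ML(y+2\gamma)}$ independent choices when $M$ is large. By (7) and (9), the expected divergence between the resulting law of $\mathbf Z^+$ and the reference law $P_{\mathbf Z^+}$ is at most
$$\log(1+2^{-\gamma ML})+(\theta ML+1)\,2^{-\Omega(L^3)}.$$
This tends to zero because $M=2^{O(L)}$.

Fix a codebook for which the error probability plus the divergence, averaged over the messages, tends to zero. Keep the better half of the messages. Both quantities then tend to zero uniformly in $w$. For every message law, $I(W;\mathbf Z)\le I(W;\mathbf Z^+)$, and the latter is at most the largest of the divergences. ∎

Write $(x,y)\in\mathcal S$ as a finite convex combination $\sum_j\lambda_j(F_{\rm m}(\pi_j),F_{\rm w}(\pi_j))$. For each $j$, take a sequence $(u_1,\dots,u_L)$ whose type tends to the law of $\mathsf U$ under $\pi_j$, and let $\mu_j=\prod_t\pi_j(\cdot\mid u_t)$. Then $I_d(\mu_j,V)\to I_d(\pi_j,V)$ for every $d$ and $V$. Since $0\le f_d\le\log|\Sigma|$, the values of $F_{\rm m}$ and $F_{\rm w}$ converge too.

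In a fraction $\lambda_j+o(1)$ of the blocks, let $A_g=\mathbf X_g\sim\mu_j^{\otimes n_g}$. Proposition 1 verifies the hypotheses of Lemma 2. This proves achievability in (6), and part (a).

### C. Converse part

Suppose that, for some $\eta>0$ and infinitely many $M$, there is a code of rate $R$ with
$$\mathbb P\{\widehat W\ne W\}+d_{\rm TV}(P_{W\mathbf Z},P_WP_{\mathbf Z})\le1-2\eta.$$
We show that $R$ is at most the right-hand side of (6). This proves (b) and, by Pinsker's inequality, the converse in (6).

#### 1) Reduction to entropy conditions

We claim that some joint law of $(W,K,\mathbf X)$, on the same alphabets and followed by the true channels, satisfies
$$H(W|\mathbf Y,K)=o(ML),\qquad\min\{H(W|K),H(W|\mathbf Z)\}\ge MLR-o(ML).\tag{10}$$
If the error and the leakage vanish, the law induced by the code will do, by Fano's inequality. In general we use a change of measure, in the manner of Marton [11] and Tyagi and Watanabe [14].

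Let $\mathcal E$ be the event that $\widehat W=W$ and $P_{W|\mathbf Z}(W|\mathbf Z)\le1/(\eta|\mathcal W|)$. Under $P_WP_{\mathbf Z}$, the second condition fails with probability at most $\eta$, by Markov's inequality. Hence $\mathbb P(\mathcal E)\ge\eta$.

Let $\Xi_i$ consist of Bob's and Eve's lists of reads of molecule $i$. From now on, let $(W,K,\mathbf X,\tilde\Xi)$ have the law of $(W,K,\mathbf X,\Xi)$ conditioned on $\mathcal E$, and let $\tilde{\mathbf Y},\tilde{\mathbf Z}$ be the corresponding multisets. The new law is pointwise at most $1/\eta$ times the old one, so its divergence from the old one is at most $\log(1/\eta)$. Therefore
$$H(W|\tilde{\mathbf Y},K)=0,\qquad H(W|K)\ge\log(\eta|\mathcal W|),\qquad H(W|\tilde{\mathbf Z})\ge\log(\eta^2|\mathcal W|).$$
For the last bound, write the entropy as $\mathbb E[-\log P_{W|\mathbf Z}(W|\tilde{\mathbf Z})]$ minus a conditional divergence.

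Given $(W,K,\mathbf X)$, the true channels produce independent $\Xi_1,\dots,\Xi_M$. By Marton's and Jensen's inequalities, we can couple these with $\tilde\Xi_1,\dots,\tilde\Xi_M$ so that $O(\sqrt M)$ indices differ on average. For any $T$, the expected number of reads at the differing indices, in both versions together, is at most
$$O(T\sqrt M)+(1+1/\eta)\,M\,\mathbb E\big[(D+E)\mathbf 1\{D+E>T\}\big],$$
where $D\sim P$ and $E\sim Q$ are independent. For $T=M^{1/4}$, this is $o(M)$.

By Lemma 1(b), $H(\tilde{\mathbf Y}|\mathbf Y)$ and $H(\mathbf Z|\tilde{\mathbf Z})$ are $o(ML)$. Now (10) follows from
$$H(W|\mathbf Y,K)\le H(\tilde{\mathbf Y}|\mathbf Y),\qquad H(W|\mathbf Z)\ge H(W|\tilde{\mathbf Z})-H(\mathbf Z|\tilde{\mathbf Z}).$$

#### 2) Approximate degradation

Up to $o(ML)$, condition (10) bounds $MLR$ both by $I(W;\mathbf Y|K)$ and by $H(K)+I(W;\mathbf Y)-I(W;\mathbf Z)$. These quantities depend only on the two marginal channels. So, for any coupling of the channels,
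$$MLR\le\min\big\{I(\mathbf X;\mathbf Y),\ MLR_K+I(\mathbf X;\mathbf Y|\mathbf Z)\big\}+o(ML).\tag{11}$$

Couple the counts $(D_i,E_i)$ as in Definition 1, independently over $i$. By a fixed rule, write $E_i=e_{i,1}+\dots+e_{i,D_i}$ with $0\le e_{i,k}\le\kappa$. Generate $e_{i,k}$ of Eve's reads by degrading Bob's $k$th read of molecule $i$. This gives Eve the correct marginal channel.

If each of Bob's reads is labelled with its number $e_{i,k}$, then $\mathbf Z$ is conditionally independent of $\mathbf X$ given the labelled multiset. Written in unary, the labels take $\sum_i(D_i+E_i)$ bits. Hence a pool of $n$ molecules with any law has $I(\mathbf X;\mathbf Z|\mathbf Y)=O(n)$, or equivalently
$$I(\mathbf X;\mathbf Y|\mathbf Z)=I(\mathbf X;\mathbf Y)-I(\mathbf X;\mathbf Z)+O(n).\tag{12}$$

#### 3) Splitting the pool into nearly i.i.d. blocks

Permuting the molecules uniformly at random does not change (11), so we may assume that $\mathbf X$ is exchangeable. Then $u_k:=H(X_{k+1}|X_1,\dots,X_k)$ is nonincreasing in $k$ and lies in $[0,L\log|\Sigma|]$.

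Let $\omega=L^3$, $n=\lfloor M/\omega\rfloor$ and $k_j=M-(\omega-j)n$. By telescoping, some $j$ with $0\le j<L^2$ satisfies
$$u_{k_j}-u_{k_{j+1}}\le\frac{\log|\Sigma|}{L}.$$
Put $G=(X_1,\dots,X_{k_j})$. Since $k_j\le\omega+M/L$, we have $H(G)=O(M)$.

The remaining molecules form blocks $\mathbf X_1,\dots,\mathbf X_{\omega-j}$ of size $n$. Given $G$, all these blocks have the same law $\nu_G$, and all their molecules have the same law $\mu_G$. By the chain rule,
$$\mathbb E\,D_{\rm KL}(\nu_G\|\mu_G^{\otimes n})=\sum_{k=k_j}^{k_{j+1}-1}(u_{k_j}-u_k)=O(n/L).\tag{13}$$

Tag every read by its block, treating $G$ as one more block. Then
$$\begin{aligned}
I(\mathbf X;\mathbf Y|\mathbf Z)&\le H(G)+H(\mathbf Z^+|\mathbf Z)+I(\mathbf X;\mathbf Y^+|\mathbf Z^+,G)\\
&\overset{(a)}\le\sum_{g=1}^{\omega-j}I(\mathbf X_g;\mathbf Y_g|\mathbf Z_g,G)+O(M\log L)\\
&\overset{(b)}\le\frac Mn\big[I(\mathbf X_1;\mathbf Y_1|G)-I(\mathbf X_1;\mathbf Z_1|G)\big]+O(M\log L).
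\end{aligned}\tag{14}$$
Step (a) uses Lemma 1(a) and the fact that the coupled channel acts independently on the blocks. Thus $H(\mathbf Y^+|\mathbf Z^+,\mathbf X)$ is a sum over the blocks, while $H(\mathbf Y^+|\mathbf Z^+,G)$ is at most the corresponding sum. The block $G$ contributes no information given $G$. Step (b) applies (12) to at most $M/n$ equal, nonnegative terms.

The same argument without $\mathbf Z$ gives
$$I(\mathbf X;\mathbf Y)\le\frac MnI(\mathbf X_1;\mathbf Y_1|G)+O(M).\tag{15}$$

#### 4) Evaluation of the upper bound

Given $G$, couple $\mathbf X_1$ with $\mathbf X'\sim\mu_G^{\otimes n}$ by Marton's inequality. By (13), the two pools differ in $O(n/\sqrt L)$ molecules on average. Read both with the same counts, and with identical reads of the molecules on which they agree.

The counts are independent of the pools, so $O(n/\sqrt L)$ reads differ on average. By Lemma 1(b), each of $\mathbf Y_1,\mathbf Y'$ has conditional entropy $O(n\sqrt L)$ given the other. The same holds for $\mathbf Z_1,\mathbf Z'$. It also holds for $\mathbf X_1,\mathbf X'$, as one sees by marking and listing the differing molecules.

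For any random variables,
$$I(A;B|G)\le I(A';B'|G)+H(A|A')+H(B|B').$$
So replacing $\mathbf X_1$ by $\mathbf X'$ changes each block mutual information in (14) and (15) by $o(nL)$.

For each value of $G$, apply Proposition 1 to $\mu_G$. Then apply Proposition 2 to each class $c$, obtaining a law $\pi_{G,c}$. The point
$$(x,y)=\mathbb E\sum_c\mu_G(c)\,\big(F_{\rm m}(\pi_{G,c}),F_{\rm w}(\pi_{G,c})\big)$$
lies in $\mathcal S$. By (11), (14) and (15),
$$R\le\min\{x-y+R_K,\ x\}+2\epsilon+o(1).$$
Since $\epsilon$ is arbitrary, Theorem 4 follows. ∎

**Remark 2.** Call a sequence of codes *index-based* if some map recovers $i$ from one of Bob's reads of $X_i$ with probability $1-o(1)$, on average over $i$. Let $R_K=0$ and $V_{\rm w}=V_{\rm m}$. Eve can then use the same map. By Fano's inequality, the origins of all her reads have conditional entropy $o(ML)$ given the reads. For an achievable rate, (11) holds for the law induced by the code, so $MLR\le H(\mathbf X|\mathbf Z)+o(ML)$. Bounding this entropy letter by letter gives
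$$R\le\max_{P_{\mathsf X}}\sum_dq_d\,H(\mathsf X|\mathsf Z_1,\dots,\mathsf Z_d).\tag{16}$$
The same bound holds for all codes on the unshuffled channel, in which every read comes with its origin.

The bound (16) equals $0.01$ in Example 1, and it tends to zero in the setting of Corollary 1. Hence the capacity can exceed both the best index-based rate and the unshuffled capacity by an arbitrarily large factor.

**Remark 3.** If Bob is weaker than Eve, then $C_s(R_K)=\min\{R_K,C_{\rm m}\}$. Indeed, step 2 with the roles exchanged gives $I(\mathbf X;\mathbf Y|\mathbf Z)=O(M)$, so (11) yields $R\le R_K$. The bound $R\le C_{\rm m}$ is Theorem 4 with Eve absent. A one-time pad achieves the minimum. Together with (6), this recovers [2, Theorem 3] for sampling distributions of finite mean.

### D. Proof of Theorem 3

*(i) $V_{\rm w}\preceq V_{\rm m}$ and $q_0\ge p_0$.* Theorem 2 applies. Put $v=I(\mathsf X;\mathsf Y|\mathsf U)$ and $v'=v-I(\mathsf X;\mathsf Z|\mathsf U)$. Then
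$$F_{\rm m}-F_{\rm w}=(q_0-p_0)[v-b]^++(1-q_0)\min\{v',[v-b]^+\},$$
which is nondecreasing in $v$ and $v'$. Both $I(\mathsf X;\mathsf Y)$ and $I(\mathsf X;\mathsf Y)-I(\mathsf X;\mathsf Z)$ are concave in $P_{\mathsf X}$, the latter because the channels are degraded. So $\mathsf U$ may be taken constant, and (4) follows. For BSCs, concavity and symmetry make the uniform input optimal.

In the remaining cases, Eve can discard reads until her erasure probability is $\max\{p_0,q_0\}$. She can also degrade her reads to the worse of the two channels. Applying (i) to the resulting model gives exactly the upper bound (4), again maximized by the uniform input for BSCs. It remains to prove achievability. We specify the law of a block of size $n$ in Lemma 2.

*(ii) $V_{\rm w}\preceq V_{\rm m}$ and $q_0<p_0$.* Fix $P_{\mathsf X}$ and $r>b+s_{\rm w}$. Let $A$ be a list of $\Lambda=\lceil2^{Lr}\rceil$ independent strings with law $P_{\mathsf X}^{\otimes L}$. Let $\mathbf X$ consist of the entries at $n$ distinct, uniformly random positions. Then $\mathbf X$ is an i.i.d. pool, and Proposition 1 gives
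$$I(\mathbf X;\mathbf Y)=nL\big((1-p_0)s_{\rm m}+o(1)\big).$$

Given $A$, Bob's observation depends on $\mathbf X$ only through the set of the $N$ positions that he reads. Since $\log\binom\Lambda N\le N\log(\Lambda/n)+O(n)$,
$$I(\mathbf X;\mathbf Y|A)\le\log(n+1)+\mathbb E\log\binom\Lambda N\le nL\big((1-p_0)(r-b)+o(1)\big).$$
As $I(A;\mathbf Y)=I(\mathbf X;\mathbf Y)-I(\mathbf X;\mathbf Y|A)$, we may take $x=(1-p_0)(s_{\rm m}-r+b)$.

Give Eve one read $Z_i$ of every molecule, in order. The $Z_i$ are i.i.d. Comparing sampling with and without replacement gives
$$P(z_1,\dots,z_n|a)\le\frac{n^n}{n!}\prod_iP(z_i|a).$$
Hence $I(A;\mathbf Z)\le nI(A;Z_1)+O(n)$. Since $r>I(\mathsf X;\mathsf Z)$, inequality (7) and the law of large numbers give $I(A;Z_1)=o(L)$. So we may take $y=0$. Letting $r\downarrow b+s_{\rm w}$ achieves $(1-p_0)(s_{\rm m}-s_{\rm w})$.

*(iii) $V_{\rm m}\preceq V_{\rm w}$.* Here (4) equals $[q_0-p_0]^+[C-b]^+$, where $C$ is the Shannon capacity of $V_{\rm m}$. Assume that this is positive, and fix $r\in(b,C)$. Let $\mu$ be uniform on a code for $V_{\rm m}$ with $\lfloor2^{Lr}\rfloor$ words and vanishing error probability. Take $A=\mathbf X\sim\mu^{\otimes n}$.

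By Fano's inequality, $I_1(\mu,V_{\rm m})\to r$. Conditioning on the class in Proposition 1 lowers this by at most $O((\log L)/L)$ on average. Also, $I_1(\mu_c,V_{\rm w})\le r$ for every class. So Lemma 2 applies with $x=(1-p_0)(r-b)$ and $y=(1-q_0)(r-b)$. Let $r\uparrow C$. ∎

## V. Discussion

With error-free reads, shuffling costs a fixed fraction of the secure rate, and indexing is optimal. With noisy reads, shuffling may cost Eve more than it costs Bob, and an optimal code exploits the difference.

Some hypothesis on the two parties is needed in Theorem 2. For example, take single reads with $p_0<q_0<1$, a noiseless channel for Eve, and a noisy BSC of capacity greater than $b$ for Bob. Then (4) is strictly larger than the right-hand side of (3). We have not found the capacity for multiple reads when neither party is weaker, nor for general incomparable read channels.

Our model also excludes sampling distributions of infinite mean, errors shared by the reads of one molecule, and insertions and deletions. Finally, our codes are random. Efficient codes that exceed the index-based bound (16) would be of interest.

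## Appendix A: Proof of Proposition 1

Write $\Delta(A)=\mathbb E|\imath(A)-H(A)|$. If $A$ takes at most $a$ values, then $\mathbb P\{\imath(A)>\log a+t\}\le2^{-t}$, and hence
$$\mathbb E[\imath(A)^2]\le(\log a+3)^2.\tag{17}$$

We first compute the entropy of several independently shuffled lists. For two lists, the counting step is the typicality argument used in database matching [15].

**Lemma 3.** *Let $A=(A_1,\dots,A_d)$ take finitely many values. Write $A_B=(A_k)_{k\in B}$, and let $\Delta=\max_{B\subseteq[d]}\Delta(A_B)$. Take $n$ independent copies of $A$, and let $\mathbf A_k$ be the list of their $k$th components. Permute the lists $\mathbf A_2,\dots,\mathbf A_d$ independently and uniformly. Then*
$$\frac1nH(\mathbf A_1,\dots,\mathbf A_d)=\min_{\mathcal P}\sum_{B\in\mathcal P}\big[H(A_B)+(|B|-1)\log n\big]+O_d\big(1+\sqrt{\Delta\log n}\big),\tag{18}$$
*where $\mathcal P$ ranges over the partitions of $[d]$.*

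*Proof.* The lists indexed by $B$ are determined by $n$ independent copies of $A_B$, arranged in the order of one of these lists, together with $|B|-1$ permutations. Subadditivity of entropy gives the upper bound.

For the lower bound, let $\mathbf A$ denote all the lists. Let $\tau(i)\in[n]^{d-1}$ give the positions of the $i$th copy in lists $2,\dots,d$. Then
$$H(\mathbf A)=nH(A)+(d-1)\log n!-H(\tau|\mathbf A).\tag{19}$$

Put $t=1+\sqrt{\Delta\log n}$. Let $\mathcal T$ be the set of $a$ such that $|-\log P(a_B)-H(A_B)|\le t$ for all $B$. Then $|\mathcal T|\le2^{H(A)+t}$ and $\mathbb P\{A\notin\mathcal T\}\le2^d\Delta/t$. Let $\mathcal L_i$ be the set of position tuples whose entries complete the $i$th entry of $\mathbf A_1$ to an element of $\mathcal T$.

Classify the tuples by the partition $\mathcal P$ that records which of their $d$ entries come from the same copy. At most $n^{|\mathcal P|-1}$ choices of copies have partition $\mathcal P$. Each gives an element of $\mathcal T$ with probability
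$$\sum_{a\in\mathcal T}\prod_{B\in\mathcal P}P(a_B)\le2^{H(A)-\sum_BH(A_B)+(d+1)t}.$$
Therefore $\mathbb E|\mathcal L_i|\le d^d\,2^{\Gamma+(d+1)t}$, where
$$\Gamma=\max_{\mathcal P}\Big[(|\mathcal P|-1)\log n+H(A)-\sum_{B\in\mathcal P}H(A_B)\Big]\ge0.$$

Conditioning on whether $\tau(i)\in\mathcal L_i$, and using Jensen's inequality, we get
$$H(\tau(i)|\mathbf A)\le1+\log(1+\mathbb E|\mathcal L_i|)+\frac{2^d\Delta}{t}(d-1)\log n\le\Gamma+O_d(t).$$
Sum over $i$ and substitute in (19). The result follows, since $\log n!=n\log n-O(n)$ and the minimum in (18) equals $H(A)+(d-1)\log n-\Gamma$. ∎

Fix a positive integer $T$. Let $X\sim\mu$, with reads $Y_k$ through $V_{\rm m}$ and $Z_k$ through $V_{\rm w}$. Let $\Delta_T(\mu)$ be the sum of $\Delta(A)$ over the $2T+3$ variables
$$X,\quad(X,Y_1),\quad(X,Z_1),\quad(Y_1,\dots,Y_k),\quad(Z_1,\dots,Z_k)\qquad(k\in[T]).\tag{20}$$

**Lemma 4.** *Let $n\ge1$, $d\le T$ and $V\in\{V_{\rm m},V_{\rm w}\}$. Read each molecule of $\mathbf X\sim\mu^{\otimes n}$ exactly $d$ times through $V$, and tag the $k$th read of each molecule by $k$. The mutual information between $\mathbf X$ and the tagged multiset is*
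$$nLf_d(\mu,V)+n\,O_T\Big(1+\sqrt{\Delta_T(\mu)\log n}+|\log n-bL|\Big).$$

*Proof.* Assume $d\ge1$. We may replace the tagged multiset by $d$ independently shuffled lists, one for each tag. These lists are conditionally i.i.d. given $\mathbf X$.

Let $\ell=\log n$. For one molecule, let $H_k$ be the entropy of $k$ reads, $H_*$ the entropy of one read given $X$, and $J_k=H_k-kH_*=LI_k(\mu,V)$.

By exchangeability, $\phi(k)=H_k+(k-1)\ell$ is concave. For $d\ge2$ and $1\le k\le d$, it follows that
$$\phi(k)\ge\frac{d-k}{d-1}\phi(1)+\frac{k-1}{d-1}\phi(d).$$
Summing the right-hand side over the parts of a partition of $[d]$ gives a convex combination of $d\phi(1)$ and $\phi(d)$. So, for $d$ reads, the minimum in (18) is $\min\{\phi(d),d\phi(1)\}$.

Apply Lemma 3 to the $d$ reads, and also to the pair formed by $X$ and one read. Up to the stated error, the mutual information per molecule is
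$$\min\{H_d+(d-1)\ell,\ dH_1\}-d\min\{H_*+\ell,\ H_1\}=\min\{J_d-\ell,\ d(J_1-\ell)\}-d\min\{0,\ J_1-\ell\}.$$
If $J_1<\ell$, this is zero, because $J_d\ge J_1$. So in all cases it equals $[\min\{J_d-\ell,d(J_1-\ell)\}]^+$. Replacing $\ell$ by $bL$ changes this by at most $d|\ell-bL|$. ∎

**Lemma 5.** *The support of any $\mu$ has a partition into at most $(L^2+1)^{2T+3}$ classes such that*
$$\sum_c\mu(c)\Delta_T(\mu_c)=O_T(\sqrt L).$$
*For a product law, one class suffices.*

*Proof.* Each variable $A$ in (20) is the output $(\mathsf A_1,\dots,\mathsf A_L)$ of a fixed DMC on input $X$. If $\mu$ is a product law, then $\imath(A)$ is a sum of independent terms and has variance $O_T(L)$ by (17). This proves the last claim.

For general $\mu$, we bound the conditional variance; see [16] for related bounds. The letters of $A$ are independent given $X$. The Efron–Stein inequality [17] states that $\operatorname{Var}\psi\le\sum_t\mathbb E(\psi-\psi_t)^2$ for a function $\psi$ of independent variables, whenever $\psi_t$ does not depend on the $t$th variable.

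Apply it given $X$, with $\psi=\imath(A)$ and $\psi_t=\imath(A_{-t})$, where $A_{-t}$ omits the $t$th letter. Averaging over $X$ and using (17), we obtain
$$\mathbb E\operatorname{Var}(\imath(A)\mid X)\le\sum_t\mathbb E\big[\log^2P(\mathsf A_t|A_{-t})\big]=O_T(L).$$

Let $\varphi_A(x)=\min\{\lfloor\mathbb E[\imath(A)|X=x]\rfloor,L^2\}$. The truncation at $L^2$ costs at most $\mathbb E[\imath(A)^2]/L^2=O_T(1)$ on average. Thus
$$\mathbb E|\imath(A)-\varphi_A(X)|=O_T(\sqrt L).$$

Define the class of $X$ to be $C=(\varphi_A(X))_A$. Since $C$ is a function of $X$, the law of $A$ given $C=c$ is the one induced by $\mu_c$. The difference
$$-\log P(A|C)-\imath(A)=\log P(C)-\log P(C|A)$$
has mean absolute value at most $2H(C)=O_T(\log L)$. Finally, $\varphi_A$ is constant on each class, and the mean absolute deviation about the mean is at most twice that about any constant. The lemma follows. ∎

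*Proof of Proposition 1.* Choose $T$ so that $P$ and $Q$ both give mass at most $\epsilon/(4\log|\Sigma|)$ to the integers above $T$. Use the partition of Lemma 5. We treat Bob, as the argument for Eve is identical.

Let $C_i$ be the class of $X_i$, and let $S=(C_i,\min\{D_i,T+1\})_{i\le n}$. If $D_i\le T$, tag the $k$th read of molecule $i$ by $(C_i,D_i,k)$. Give all other reads one common tag. Both $H(S)$ and the cost of the tags are $O_T(n\log L)$, so
$$I(\mathbf X;\mathbf Y)=I(\mathbf X;\mathbf Y^+|S)+O_T(n\log L).$$

Given $S$, the mutual information is a sum over independent groups of molecules. Those with $D_i>T$ contribute between $0$ and $\epsilon nL/4$ on average. Lemma 4 applies to the $n_{c,d}$ molecules of class $c$ with $d\le T$ reads, and $\mathbb E\,n_{c,d}=n\mu(c)p_d$. So the main terms have expected sum
$$nL\sum_c\mu(c)\sum_{d\le T}p_df_d(\mu_c,V_{\rm m}),$$
which is within $\epsilon nL/4$ of $nL\sum_c\mu(c)F_{\rm m}(\mu_c)$.

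By Lemma 5 and Jensen's inequality, the square-root error terms have expected sum $O_T(nL^{3/4})$. The number of groups is polynomial in $L$, so
$$\sum_{c,d}n_{c,d}\,|\log n_{c,d}-bL|\le n|\log n-bL|+\sum_{c,d}n_{c,d}\log\frac n{n_{c,d}}=o(nL).$$
All these estimates are uniform in $\mu$, and (8) follows. ∎

## Appendix B: Proof of Proposition 2

For any input law, $I_d$ is nondecreasing and concave in $d$, since the reads are conditionally i.i.d. If $I_1\le b$, then all $f_d$ vanish. If $I_1>b$, then $f_d$ is concave on $d\ge1$, with $f_2\le2f_1$ and $f_0=0$. It is then concave on $d\ge0$, and hence subadditive.

We choose the auxiliary variable as in Gallager's converse for the degraded broadcast channel [18]. Let $X=(\mathsf X_1,\dots,\mathsf X_L)\sim\mu$, and let $(\mathsf Z_1,\dots,\mathsf Z_L)$ be the letters of one read through $V_{\rm w}$. With $J$ independent and uniform on $[L]$, let $\pi$ be the law of
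$$\mathsf U=(J,\mathsf Z^{J-1}),\qquad\mathsf X=\mathsf X_J.$$

For a DMC $V$, put $\sigma(V)=I_1(\pi,V)-I_1(\mu,V)$. We claim that
$$0=\sigma(V_{\rm w})\le\sigma(V')\le\sigma(V)\qquad\text{whenever }V_{\rm w}\preceq V'\preceq V.\tag{21}$$
The equality is the chain rule. For the last inequality, realize $V,V',V_{\rm w}$ by memoryless Markov chains $\mathsf X_t-\mathsf A_t-\mathsf B_t-\mathsf Z_t$. Then
$$\begin{aligned}
L\big[I_1(\mu,V)-I_1(\mu,V')\big]&=\sum_t\big[H(\mathsf A_t|\mathsf A^{t-1},\mathsf B^L,\mathsf Z^{t-1})-H(\mathsf A_t|\mathsf X_t,\mathsf B_t)\big]\\
&\le\sum_tI(\mathsf X_t;\mathsf A_t|\mathsf B_t,\mathsf Z^{t-1})\\
&=L\big[I_1(\pi,V)-I_1(\pi,V')\big].
\end{aligned}$$
The middle inequality in (21) is a special case of the last one.

Abbreviate
$$y_k=I_k(\mu,V_{\rm m}),\quad z_k=I_k(\mu,V_{\rm w}),\quad f_k=f_k(\mu,V_{\rm m}),\quad g_k=f_k(\mu,V_{\rm w}),$$
and add a star for the same quantities at $\pi$. By (21), $y_k\le y_k^*$ for all $k$. Hence $f_k\le f_k^*$, which gives the first inequality of the proposition.

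For the second, it suffices to show that
$$f_d-g_e\le f_d^*-g_e^*\qquad\text{whenever }e\le\kappa d,\tag{22}$$
and then to average over the coupling in Definition 1.

If $e=0$ or $z_1=z_1^*\le b$, then $g_e=g_e^*=0$ and (22) holds. So assume $e\ge1$ and $z_1>b$. Then $d\ge1$ and $y_1>b$, and the positive parts in (1) can be dropped. There are two cases.

*Case 1: $f_d^*=y_d^*-b$.* This includes $d=1$. Since $V_{\rm w}^{(e)}\preceq V_{\rm m}^{(d)}$, (21) gives
$$f_d^*-f_d\ge y_d^*-y_d\ge z_e^*-z_e\ge g_e^*-g_e.$$
The last step uses $z_1^*=z_1$ and $z_e^*\ge z_e$.

*Case 2: $f_d^*=df_1^*$.* Write $e=e_1+\dots+e_d$ with $0\le e_j\le\kappa$. We first show that
$$\sum_jg_{e_j}-g_e\le df_1-f_d.\tag{23}$$
If $g_e=eg_1$, the left-hand side is nonpositive and the right-hand side is nonnegative.

Otherwise $g_e=z_e-b$. Suppose that exactly $r$ of the $e_j$ are nonzero. The total correlation of a family of random variables is the divergence of their joint law from the product of their marginals. For $r$ groups of Eve's reads of $X$, of these nonzero sizes, it equals $L(\sum_jz_{e_j}-z_e)$. For $r$ of Bob's reads, it equals $L(ry_1-y_r)$.

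Each of Eve's groups can be generated from a separate read of Bob. By data processing, the first total correlation is at most the second. Therefore
$$\sum_jg_{e_j}-g_e\le\sum_jz_{e_j}-z_e-(r-1)b\le r(y_1-b)-(y_r-b)\le rf_1-f_r\le df_1-f_d,$$
where the last step is subadditivity. This proves (23).

Now use (23), then (22) for $d=1$, and finally the subadditivity of $g^*$:
$$f_d-g_e\le\sum_j(f_1-g_{e_j})\le\sum_j(f_1^*-g_{e_j}^*)\le df_1^*-g_e^*=f_d^*-g_e^*.$$
This proves (22). ∎

## Appendix C: The Cardinality Bound

Fix $\pi$ and consider Bob's channel. If $I_1\le b$, any law with the same $I_1$ has $F_{\rm m}=0$.

Otherwise, the sequence $I_d-b-d(I_1-b)$ is concave, vanishes at $d=1$, and tends to $-\infty$. Let $d_0$ be the last index at which it is nonnegative. By concavity, any law with the same $I_1$, $I_{d_0}$ and $I_{d_0+1}$ has $f_d=d(I_1-b)$ for $d\le d_0$, and $f_d=I_d-b$ for $d>d_0$. If that law also has the same $\sum_{d>d_0}p_dI_d$, it has the same $F_{\rm m}$.

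Doing the same for Eve gives at most eight quantities in all. Each is the average over $\mathsf U$ of a continuous function of $P_{\mathsf X|\mathsf U}$. By the support lemma [19, Lemma 15.4], eight such averages can be preserved with at most eight values of $\mathsf U$.

These laws form a compact set, on which $F_{\rm m}$ and $F_{\rm w}$ are continuous. Hence the maximum in (3) is attained, and $\mathcal S$ is compact. ∎

## Appendix D: Proof of Corollary 1

For a law $\pi$, put $s=[I_1-b]^+$ and $t=[H(\mathsf X|\mathsf U)-b]^+$. Then $f_d=\min\{[I_d-b]^+,ds\}$.

Since the rows of $V$ are distinct, $I(\mathsf X;\mathsf Y_1,\dots,\mathsf Y_d)$ increases to $H(\mathsf X)$. The convergence is uniform in $P_{\mathsf X}$ by Dini's theorem. A Poisson variable divided by its mean tends to one in probability as the mean grows. Also, multiplying $v\ge0$ by a factor in $[1-\gamma,1+\gamma]$ changes $\min\{t,v\}$ by at most $\gamma t$. Hence, uniformly in $\pi$,
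$$F_{\rm m}(\pi)-F_{\rm w}(\pi)=\min\{t,\alpha s\}-\min\{t,\rho\alpha s\}+o(1)\qquad(\alpha\to\infty).\tag{24}$$

The pairs $(I_1,H(\mathsf X|\mathsf U))$ form a compact convex set. Let $t^*$ be the largest value of $t$ subject to $I_1=b$. This is the maximum in (5).

The difference of minima in (24) is at most $(1-\rho)t$. It vanishes unless $0<s<(\log|\Sigma|)/(\rho\alpha)$. By compactness, $\limsup C_s\le(1-\rho)t^*$.

For the reverse inequality, let $C>b$ be the Shannon capacity of $V$. Take a law attaining $t^*$. Add a value of $\mathsf U$, of probability $t^*/(\alpha(C-b))$, on which the input achieves capacity. Then $\alpha s=t^*$ and $t\to t^*$, so (24) tends to $(1-\rho)t^*$.

If two inputs share an output, the uniform input has $H(\mathsf X|\mathsf Y)>0$. Time-sharing it with a constant input or with a capacity-achieving input gives $I_1=b$ and leaves it positive weight. Thus $t^*>0$.

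For a BSC, Mrs. Gerber's lemma [20] states that $H(\mathsf X|\mathsf U)=h(a')$, with $a'\le1/2$, implies $H(\mathsf Y|\mathsf U)\ge h(a'+\delta-2a'\delta)$. So $I_1=b$ forces $a'\le a$. A Bernoulli($a$) input attains equality, and $t^*=h(a)-b$. ∎
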